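# A Short Proof of Lipschitz Stability for Discretized 2D Contact Problems with Given Friction and a Slowly Varying Solution-Dependent Coefficient of Friction

Claude

*Autonomous unpublished manuscript*

**Abstract** Haslinger, Outrata and Pathó proved that the algebraic Signorini problem with given friction has a unique solution, depending Lipschitz continuously on the shape of the body, if the solution-dependent coefficient of friction has a small Lipschitz modulus. We prove this theorem by one application of Banach's fixed point theorem to an explicit mapping, without any theory of variational inequalities or Lagrange multipliers. For continuously differentiable data and under an explicit bound on the modulus, their adjoint equations and optimality conditions follow by a change of coordinates. We also give a direct proof of their existence theorem for optimal shapes in the continuous setting, assuming that the partition of the boundary moves with a vertical stretching of the domain.

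**Keywords** Shape optimization · Signorini problem · Solution-dependent coefficient of friction · Contraction principle · Optimality conditions

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 90C31 · 90C33

## 1 Introduction

Contact shape optimization seeks the best geometry of a deformable body subject to non-penetration and friction conditions. These conditions make the control-to-state mapping nonsmooth, so subgradient methods and optimality conditions rest on its Lipschitz continuity. Frictionless contact and given friction are treated in [5], and discretized Coulomb friction in [2]. Haslinger, Outrata and Pathó [6] studied given friction with a coefficient depending on the slip (see [3] for the Coulomb counterpart). Their main theorem, the one stated in their abstract, is [6, Theorems 10 and 11]: *if the coefficient of friction has a sufficiently small Lipschitz modulus, then the algebraic state problem has exactly one solution, and this solution is Lipschitz in the design variable.*

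The proof in [6] freezes the coefficient and quotes the solvability of the resulting mixed problem. It estimates displacements and multipliers with respect to the frozen slip, then with respect to the shape, and finally compares two sequences of successive approximations. The shortest alternative known to us uses the theory of quasivariational inequalities (cf. [15]) and tests the inequalities for two designs against each other. It still needs an existence theorem for inequalities of the second kind, an outer fixed point argument, a translation of the moving constraint set and a separate treatment of the multiplier.

We replace all these steps by one observation. The state is the fixed point of an explicit mapping, namely a step of Richardson's iteration followed by componentwise thresholding. Both the slip-dependent friction bound and the moving obstacle enter only as thresholds. The mapping is a contraction and is Lipschitz in the data, which gives existence, uniqueness and stability together.

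The ingredients are classical. Contractions for variational inequalities go back to Lions and Stampacchia [11]. They were used for parametric problems by Dafermos [4] and, with resolvents, by Moudafi and Noor [12]. Contact and friction laws were written as nonsmooth equations by Alart and Curnier [1], and related fixed point mappings for Tresca and Coulomb friction were analyzed by Laborde and Renard [10]. Our contribution is the short proof that these ideas give for the model of [6].

The main theorem is proved in Section 3, which can be read on its own. Sections 2 and 4 shorten the proofs of two accompanying results. Section 2 introduces the model and proves the existence of optimal shapes [6, Theorem 3], under a convention on the boundary partition, which [6] leaves unspecified. It needs no uniform extension theorem and no uniform Korn inequality. Section 4 derives the adjoint equations and optimality conditions [6, Theorems 13 and 15] under the explicit smallness condition (5), without calmness. We do not revisit the finite element convergence analysis of [6] or its case-by-case evaluation of scalar coderivatives.

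We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and use the latter symbol also for the spectral norm. Vectors and spaces of vector functions are printed in bold. The regular and limiting normal cones are $\widehat N$ and $N$, and $\partial$ is the limiting subdifferential [14]. In particular, $\partial|t|=\{\operatorname{sgn}t\}$ for $t\neq0$ and $\partial|0|=[-1,1]$. For a multifunction $Q$ with graph $\operatorname{Gr}Q$, the relation $x^*\in D^*Q(x,y)(y^*)$ means $(x^*,-y^*)\in N_{\operatorname{Gr}Q}(x,y)$. The regular coderivative $\widehat D^*Q$ is defined in the same way from $\widehat N$.

## 2 Shape Optimization Problem: Continuous Setting

Let $U_{ad}$ be a non-empty compact subset of $C^1([a,b])$ whose elements satisfy $0\le\alpha\le C_0<\gamma$. The admissible set of [6] is of this kind by the Arzelà–Ascoli theorem. The body occupies
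$$\Omega(\alpha)=\{x\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\}\subset\hat\Omega:=(a,b)\times(0,\gamma).$$
Its contact boundary $\Gamma_c(\alpha)$ is the graph of $\alpha$. The remaining boundary consists of a clamped part $\Gamma_u(\alpha)$ and a loaded part $\Gamma_P(\alpha)$.

**Convention** Fix $\chi\in C^1(\mathbb R)$ with $\chi(0)=1$, $\chi(\gamma)=0$ and $C_0\sup|\chi'|<1$. Then
$$\varphi_\alpha(x)=\big(x_1,\ x_2+\chi(x_2)\alpha(x_1)\big)$$
is a $C^1$-diffeomorphism of $[a,b]\times\mathbb R$ taking $\hat\Omega$ onto $\Omega(\alpha)$. We assume that $\Gamma_u(\alpha)$ and $\Gamma_P(\alpha)$ are the images under $\varphi_\alpha$ of fixed non-empty, relatively open parts of $\partial\hat\Omega$. This covers clamping along whole sides, as well as along a fixed portion lying above some level greater than $C_0$.

Let $c_{ijrs}\in L^\infty(\hat\Omega)$ be elasticity coefficients with the usual symmetries and ellipticity constant $C_{ell}>0$. Let $\mathbf f\in\mathbf L^2(\hat\Omega)$, $\mathbf P\in\mathbf L^2(\partial\hat\Omega)$ and $0\le g\in H^1(\hat\Omega)$. In this section the coefficient of friction $\mathscr F:\mathbb R_+\to\mathbb R_+$ is only continuous and bounded. With $\varepsilon(\mathbf v)=\operatorname{sym}\nabla\mathbf v$, put
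$$\mathbf V(\alpha)=\{\mathbf v\in\mathbf H^1(\Omega(\alpha))\mid \mathbf v=\mathbf 0\text{ on }\Gamma_u(\alpha)\},\qquad
\mathbf K(\alpha)=\{\mathbf v\in\mathbf V(\alpha)\mid v_2\ge-\alpha\text{ on }\Gamma_c(\alpha)\},$$
$$a_\alpha(\mathbf u,\mathbf v)=\int_{\Omega(\alpha)}c_{ijrs}\varepsilon_{ij}(\mathbf u)\varepsilon_{rs}(\mathbf v)\,dx,\qquad
L_\alpha(\mathbf v)=\int_{\Omega(\alpha)}\mathbf f\cdot\mathbf v\,dx+\int_{\Gamma_P(\alpha)}\mathbf P\cdot\mathbf v\,ds.$$
The state problem asks for $\mathbf u\in\mathbf K(\alpha)$ with
$$a_\alpha(\mathbf u,\mathbf v-\mathbf u)+\int_{\Gamma_c(\alpha)}\mathscr F(|u_1|)\,g\,(|v_1|-|u_1|)\,ds\ge L_\alpha(\mathbf v-\mathbf u)\quad\forall\mathbf v\in\mathbf K(\alpha).\tag{1}$$
Let $\mathscr G$ be the set of pairs $(\alpha,\mathbf u)$ such that $\alpha\in U_{ad}$ and $\mathbf u$ solves (1).

**Theorem 1** *Adopt the above convention. Let the real-valued cost functional $I$ satisfy*
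$$\liminf_{k\to\infty}I(\alpha_k,\mathbf y_k|_{\Omega(\alpha_k)})\ge I(\alpha,\mathbf y|_{\Omega(\alpha)})\tag{2}$$
*whenever $\alpha_k,\alpha\in U_{ad}$, $\alpha_k\to\alpha$ in $C^1([a,b])$ and $\mathbf y_k\rightharpoonup\mathbf y$ in $\mathbf H^1(\hat\Omega)$. Then $I$ attains its minimum on $\mathscr G$.*

We need two lemmas. The first is known from [7], and we prove it with the friction potential of Ionescu and Paumier [9]. The second uses the classical transport to a fixed domain (cf. [13]).

**Lemma 1** *Problem (1) has a solution for every $\alpha\in U_{ad}$.*

*Proof* The function $\phi(t)=\int_0^t\mathscr F$ is non-negative, non-decreasing and Lipschitz. By Korn's inequality and the compactness of the trace, the functional
$$E(\mathbf v)=\tfrac12a_\alpha(\mathbf v,\mathbf v)-L_\alpha(\mathbf v)+\int_{\Gamma_c(\alpha)}g\,\phi(|v_1|)\,ds$$
is coercive and weakly sequentially lower semicontinuous. Hence it has a minimizer $\mathbf u$ on the closed convex set $\mathbf K(\alpha)\ni\mathbf 0$. For $\mathbf v\in\mathbf K(\alpha)$ and $0<t\le1$ we have
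$$\phi(|u_1+t(v_1-u_1)|)\le\phi\big(|u_1|+t(|v_1|-|u_1|)\big).$$
Insert this into $0\le t^{-1}\big(E(\mathbf u+t(\mathbf v-\mathbf u))-E(\mathbf u)\big)$ and let $t\to0$. Dominated convergence gives (1). □

**Lemma 2** *Let $(\alpha_k,\mathbf u_k)\in\mathscr G$ and $\alpha_k\to\alpha$ in $C^1([a,b])$. Put $\psi_k=\varphi_{\alpha_k}\circ\varphi_\alpha^{-1}$. Then a subsequence of $\mathbf w_k=\mathbf u_k\circ\psi_k$ converges weakly in $\mathbf V(\alpha)$ to a solution $\mathbf u$ of (1).*

*Proof* We omit the argument $\alpha$ from sets and spaces. On bounded sets, $\psi_k$ and $\psi_k^{-1}$ tend to the identity in $C^1$. Therefore $h\circ\psi_k\to h$ in $L^2(\Omega)$ for every $h\in L^2(\hat\Omega)$: this is clear for uniformly continuous $h$, and the composition operators are uniformly bounded. The same argument applies on $\Gamma_P$. Applied to $g$ and $\nabla g$, it gives $g\circ\psi_k\to g$ in $H^1(\Omega)$, hence in $L^2(\Gamma_c)$.

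After the change of variables, $\mathbf w_k$ belongs to $\mathbf K_k=\{\mathbf v\in\mathbf V\mid v_2\ge-\alpha_k\text{ on }\Gamma_c\}$ and satisfies
$$a_k(\mathbf w_k,\mathbf v-\mathbf w_k)+\int_{\Gamma_c}\mathscr F(|w_{k1}|)\,g_k\,(|v_1|-|w_{k1}|)\,ds\ge L_k(\mathbf v-\mathbf w_k)\quad\forall\mathbf v\in\mathbf K_k.\tag{3}$$
Here $a_k$, $g_k$, $L_k$ are the transported data, including the Jacobians. By the first paragraph, $0\le g_k\to g$ in $L^2(\Gamma_c)$ and $L_k\to L_\alpha$ in $\mathbf V^*$. The coefficients of $a_k$, as a form in the gradients, are uniformly bounded and converge in measure to those of $a_\alpha$. Consequently
$$a_k(\mathbf z_k,\mathbf v_k)\to a_\alpha(\mathbf z,\mathbf v)\quad\text{if }\mathbf z_k\rightharpoonup\mathbf z\text{ and }\mathbf v_k\to\mathbf v\text{ in }\mathbf V.\tag{4}$$
Korn's inequality on the single domain $\Omega$ gives, for large $k$ and all $\mathbf v\in\mathbf V$,
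$$a_k(\mathbf v,\mathbf v)\ge C_{ell}\int_\Omega\big|\operatorname{sym}\big(\nabla\mathbf v(\nabla\psi_k)^{-1}\big)\big|^2\det\nabla\psi_k\,dx
\ge C_{ell}\|\varepsilon(\mathbf v)\|_{L^2}^2-o(1)\|\nabla\mathbf v\|_{L^2}^2\ge c\|\mathbf v\|_{H^1}^2$$
with $c>0$. Taking $\mathbf v=\mathbf 0$ in (3) now shows that $\{\mathbf w_k\}$ is bounded. Along a subsequence, $\mathbf w_k\rightharpoonup\mathbf u$ in $\mathbf V$, and the traces converge in $\mathbf L^2(\Gamma_c)$ and almost everywhere. Thus $\mathbf u\in\mathbf K$.

Given $\mathbf v\in\mathbf K$, set
$$\delta_k=\max|\alpha_k-\alpha|,\qquad \mathbf v_k=\big(v_1,\ v_2+\min\{|v_2|,\delta_k\}\big).$$
Then $\mathbf v_k$ vanishes on $\Gamma_u$. On $\Gamma_c$ its second component is either non-negative or equal to $v_2+\delta_k\ge-\alpha_k$. Hence $\mathbf v_k\in\mathbf K_k$. The correction is at most $\delta_k$ and its gradient is bounded by $|\nabla v_2|\,\mathbb 1_{\{0<|v_2|<\delta_k\}}$, so $\mathbf v_k\to\mathbf v$ in $\mathbf V$.

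Test (3) with $\mathbf v_k$. In the friction term, $\mathscr F(|w_{k1}|)$ converges boundedly almost everywhere and the remaining factor converges in $L^1(\Gamma_c)$. The other terms are handled by (4), by $L_k\to L_\alpha$ and by
$$a_k(\mathbf w_k,\mathbf w_k)\ge2a_k(\mathbf w_k,\mathbf u)-a_k(\mathbf u,\mathbf u)\to a_\alpha(\mathbf u,\mathbf u).$$
Passing to the upper limit yields (1). □

*Proof (Theorem 1)* By Lemma 1 there is a minimizing sequence $(\alpha_k,\mathbf u_k)\in\mathscr G$. By compactness and Lemma 2 we may assume that $\alpha_k\to\alpha$ and $\mathbf w_k\rightharpoonup\mathbf u$ with $(\alpha,\mathbf u)\in\mathscr G$. Take one bounded linear extension operator $\mathcal E:\mathbf H^1(\Omega(\alpha))\to\mathbf H^1(\mathbb R^2)$. The functions $\mathbf y_k=(\mathcal E\mathbf w_k)\circ\psi_k^{-1}$ extend $\mathbf u_k$ and are bounded in $\mathbf H^1(\hat\Omega)$. By Rellich's theorem and the density argument above, they converge to $\mathcal E\mathbf u$ in $\mathbf L^2(\hat\Omega)$, hence weakly in $\mathbf H^1(\hat\Omega)$. By (2), $(\alpha,\mathbf u)$ is optimal. □

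## 3 Shape Optimization Problem: Algebraic Setting

After discretization, a displacement is a vector $\mathbf u\in\mathbb R^n$. Its tangential and normal components at the $p$ contact nodes form two disjoint subvectors $\mathbf u_\tau,\mathbf u_\nu\in\mathbb R^p$. We let the stiffness matrix $\mathbb A$, the load $\mathbf L$, the weights $\omega_i$ and the gap $\mathbf d$ depend on a parameter $\theta$. The state problem is to find $(\mathbf u,\lambda)\in\mathbb R^n\times\mathbb R^p_+$ such that
$$\left.\begin{aligned}
&\langle\mathbb A(\theta)\mathbf u,\mathbf v-\mathbf u\rangle+\sum_{i=1}^p\omega_i(\theta)\mathscr F(|u_{\tau i}|)\big(|v_{\tau i}|-|u_{\tau i}|\big)\\
&\qquad\ge\langle\mathbf L(\theta),\mathbf v-\mathbf u\rangle+\langle\lambda,\mathbf v_\nu-\mathbf u_\nu\rangle\quad\forall\mathbf v\in\mathbb R^n,\\
&\langle\mu-\lambda,\mathbf u_\nu+\mathbf d(\theta)\rangle\ge0\quad\forall\mu\in\mathbb R^p_+.
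\end{aligned}\right\}\tag{$\mathscr M(\theta)$}$$

Here is the main theorem.

**Theorem 2** *Let $\mathbb A$, $\mathbf L$, $\omega_i$, $\mathbf d$ be Lipschitz on a compact subset $\Theta$ of a Euclidean space. Suppose that each $\mathbb A(\theta)$ is symmetric with eigenvalues in $[m,M]$, where $m>0$, and that $0\le\omega_i(\theta)\le\bar\omega$. Let $\mathscr F:\mathbb R_+\to\mathbb R_+$ be Lipschitz with a modulus $C_L$ satisfying*
$$\bar\omega\,C_L<m.\tag{5}$$
*Then $(\mathscr M(\theta))$ has exactly one solution for each $\theta\in\Theta$, and $\theta\mapsto(\mathbf u(\theta),\lambda(\theta))$ is Lipschitz on $\Theta$.*

In [6], $\theta=\alpha$ ranges over a compact convex set $\mathscr U_{ad}\subset\mathbb R^p_+$ and $\mathbf d(\alpha)=\alpha$. The data are of class $C^1$, the weights are positive, and the stiffness matrices are symmetric and positive definite. So the data are Lipschitz, and $m$, $M$, $\bar\omega$ exist by compactness.

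To define the contraction, consider the scalar function
$$\operatorname{sh}(z,\beta)=\operatorname{sgn}(z)\max\{|z|-\beta,0\},\qquad z\in\mathbb R,\ \beta\ge0.$$
Put $\rho=1/M$ and
$$\mathbf z=\mathbf u-\rho\big(\mathbb A(\theta)\mathbf u-\mathbf L(\theta)\big),\qquad \beta_i=\rho\,\omega_i(\theta)\mathscr F(|u_{\tau i}|).$$
Let $T(\theta,\mathbf u)\in\mathbb R^n$ have the components
$$T_{\tau i}=\operatorname{sh}(z_{\tau i},\beta_i),\qquad T_{\nu i}=\max\{z_{\nu i},-d_i(\theta)\},\qquad T_j=z_j\ \text{ for non-contact indices }j.$$

**Lemma 3** *A pair $(\mathbf u,\lambda)$ solves $(\mathscr M(\theta))$ if and only if $\mathbf u=T(\theta,\mathbf u)$ and $\lambda=(\mathbb A(\theta)\mathbf u-\mathbf L(\theta))_\nu$.*

*Proof* Write $\mathbf s=\mathbb A\mathbf u-\mathbf L$, so that $\mathbf z-\mathbf u=-\rho\mathbf s$. The components of $\mathbf v$ and $\mu$ can be varied independently. Hence $(\mathscr M(\theta))$ says exactly that $\lambda=\mathbf s_\nu$ and
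$$-s_{\tau i}\in\omega_i\mathscr F(|u_{\tau i}|)\,\partial|u_{\tau i}|,\qquad \min\{\rho s_{\nu i},\,u_{\nu i}+d_i\}=0,\qquad s_j=0\tag{6}$$
for all $i$ and all non-contact indices $j$. Checking the cases $u>0$, $u<0$ and $u=0$ shows that $u=\operatorname{sh}(z,\beta)$ is equivalent to $z-u\in\beta\,\partial|u|$. So the first relation in (6) means $u_{\tau i}=T_{\tau i}$. The minimum in the second relation equals $u_{\nu i}-T_{\nu i}$, and $\rho s_j=u_j-T_j$. □

*Proof (Theorem 2)* Both $\operatorname{sh}$ and $\max$ are 1-Lipschitz in each argument. If primes mark the quantities belonging to $(\theta',\mathbf u')$, then
$$\|T(\theta,\mathbf u)-T(\theta',\mathbf u')\|\le\|\mathbf z-\mathbf z'\|+\|\boldsymbol\beta-\boldsymbol\beta'\|+\|\mathbf d-\mathbf d'\|.\tag{7}$$
First take $\theta=\theta'$. The eigenvalues of the symmetric matrix $\mathbb I-\rho\mathbb A(\theta)$ lie in $[0,1-\rho m]$, so $T(\theta,\cdot)$ has the Lipschitz constant
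$$\kappa=1-\rho m+\rho\,\bar\omega C_L<1.$$
Banach's theorem and Lemma 3 give existence and uniqueness.

Now let $\mathbf u$ and $\mathbf u'$ be the fixed points for $\theta$ and $\theta'$. Then
$$(1-\kappa)\|\mathbf u-\mathbf u'\|\le\|T(\theta,\mathbf u')-T(\theta',\mathbf u')\|\le c\,(1+\|\mathbf u'\|)\,\|\theta-\theta'\|\tag{8}$$
with $c$ independent of $\theta$ and $\theta'$. The first inequality is the triangle inequality combined with contractivity. The second follows from (7), the Lipschitz continuity of the data and $\mathscr F(t)\le\mathscr F(0)+C_Lt$.

With $\theta'$ fixed, (8) shows that $\mathbf u(\cdot)$ is bounded on $\Theta$. With this bound, (8) shows that it is Lipschitz. Hence so is $\lambda=(\mathbb A\mathbf u-\mathbf L)_\nu$. □

*Remark 1* In [6, Theorem 11], smallness is expressed through the solution $Y(\alpha,\varphi)$ of the problem in which $\mathscr F(|u_{\tau i}|)$ is frozen to $\mathscr F(\varphi_i)$. It is required that $Y$ be $q$-Lipschitz in $\varphi$ with $q<1$. The usual estimate gives the constant $\bar\omega C_L/m$ already for the displacement part of $Y$, so with that estimate the requirement implies (5).

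The statement is also covered if $q<1$ is known in any other way. Since $\mathscr F$ is bounded in [6], we may apply Theorem 2 with the constant coefficient $1$, the parameter $(\alpha,\mathbf t)\in\mathscr U_{ad}\times[0,\sup\mathscr F]^p$ and the weights $t_i\omega_i(\alpha)$. It shows that $Y$ is $C$-Lipschitz in $\alpha$, uniformly in $\varphi$. The state is the unique fixed point of the $q$-contraction $(\mathbf u,\lambda)\mapsto Y(\alpha,|\mathbf u_\tau|)$. As in (8), it is $C/(1-q)$-Lipschitz in $\alpha$.

*Remark 2* If only the load changes, the middle term of (8) is at most $\rho\|\mathbf L-\mathbf L'\|$. Under (5) this gives the estimate of [6, Theorem 12]:
$$\|\mathbf u-\mathbf u'\|\le\frac{\|\mathbf L-\mathbf L'\|}{m-\bar\omega C_L},\qquad\|\lambda-\lambda'\|\le M\|\mathbf u-\mathbf u'\|+\|\mathbf L-\mathbf L'\|.$$

*Remark 3* Theorem 2 fails if equality is allowed in (5). Take $n=2$, $p=1$, $\mathbb A=\mathbb I$, $\omega_1=1$, $d_1=0$, $(L_\tau,L_\nu)=(2,0)$ and $\mathscr F(t)=\max\{2-t,1\}$. Then $(u_\tau,u_\nu,\lambda)=(t,0,0)$ is a solution for every $t\in[0,1]$.

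## 4 Sensitivity Analysis

We return to $\theta=\alpha\in\mathscr U_{ad}$ and $\mathbf d(\alpha)=\alpha$, and keep the assumptions of Theorem 2, including (5). In order to differentiate with respect to $\alpha\in\mathbb R^p$, we take the data to be of class $C^1$ near $\mathscr U_{ad}$, with $\mathbb A$ symmetric and $\omega_i>0$. By continuity, the assumptions of Theorem 2 hold with slightly changed constants on a compact convex neighbourhood $D$ of $\mathscr U_{ad}$.

As in [6], we eliminate the non-contact components by means of the equations $s_j=0$ in (6). This replaces $\mathbb A$ by a Schur complement. Its inverse is a principal submatrix of $\mathbb A^{-1}$, so its eigenvalues again lie in $[m,M]$. We may therefore assume $n=2p$. With $\mathbf y=(\mathbf u_\tau,\mathbf u_\nu,\lambda)$, put
$$F(\alpha,\mathbf y)=\big(\mathbb A(\alpha)\mathbf u-\mathbf L(\alpha)-(\mathbf 0,\lambda),\ \mathbf u_\nu+\alpha\big),$$
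$$Q(\alpha,\mathbf y)=\Big(\prod_{i=1}^p\omega_i(\alpha)\mathscr F(|u_{\tau i}|)\,\partial|u_{\tau i}|\Big)\times\{\mathbf 0\}\times N_{\mathbb R^p_+}(\lambda).$$
By (6), for $\mathbf r=(\mathbf r_1,\mathbf r_2,\mathbf r_3)\in\mathbb R^{3p}$ the generalized equation
$$\mathbf r\in F(\alpha,\mathbf y)+Q(\alpha,\mathbf y)\tag{9}$$
is the state problem with load $\mathbf L(\alpha)+(\mathbf r_1,\mathbf r_2)$ and gap $\alpha-\mathbf r_3$. Theorem 2 with $\theta=(\alpha,\mathbf r)$ shows that its solution $\Sigma(\alpha,\mathbf r)$ is unique and locally Lipschitz on $D\times\mathbb R^{3p}$. The control-to-state mapping is $S=\Sigma(\cdot,\mathbf 0)$. For a $C^1$ cost $J$, the shape optimization problem is
$$\text{minimize }J(\alpha,\mathbf y)\quad\text{subject to}\quad\mathbf y=S(\alpha),\ \alpha\in\mathscr U_{ad}.\tag{$\mathbb P$}$$

Deriving multiplier rules from the stability of a perturbed equation such as (9) is a well-known idea (cf. [8, 16]). Here it takes only the following basic rules, in which the real function $f$ and the mapping $G$ are locally Lipschitz.

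- **(R1)** $D^*G(x)(w)=\partial\langle w,G\rangle(x)$, and $\partial(f\circ G)(x)\subset\bigcup_{w\in\partial f(G(x))}\partial\langle w,G\rangle(x)$ [14, 9.24 and 10.49].
- **(R2)** $\partial(f+h)(x)=\partial f(x)+\nabla h(x)$ for $h\in C^1$. A local minimizer $x$ of $f$ on a closed set $C$ satisfies $0\in\partial f(x)+N_C(x)$ [14, 8.8 and 8.15].
- **(R3)** $N_C(x)=\nabla H(x)^TN_{H(C)}(H(x))$ for a $C^1$-diffeomorphism $H$ [14, 6.7].

**Theorem 3** *Under the assumptions of this section, let $\bar\alpha\in\mathscr U_{ad}$, $\bar{\mathbf y}=S(\bar\alpha)$ and $\bar{\mathbf q}=-F(\bar\alpha,\bar{\mathbf y})$. For $\mathbf y^*\in\mathbb R^{3p}$ consider the adjoint equation*
$$(\mathbf p^*,-\mathbf y^*)\in\nabla F^T\mathbf v^*+D^*Q(\bar\alpha,\bar{\mathbf y},\bar{\mathbf q})(\mathbf v^*).\tag{10}$$
*Here and below, derivatives of $F$ and $J$ are taken at $(\bar\alpha,\bar{\mathbf y})$.*

(i) *If (10) holds with $\widehat D^*Q$ in place of $D^*Q$, then $\mathbf p^*\in D^*S(\bar\alpha)(\mathbf y^*)$.*

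(ii) *Every $\mathbf p^*\in D^*S(\bar\alpha)(\mathbf y^*)$ satisfies (10) for some $\mathbf v^*$.*

(iii) *If $(\bar\alpha,\bar{\mathbf y})$ is a local solution of $(\mathbb P)$, then*
$$\mathbf 0\in\nabla_\alpha J+D^*S(\bar\alpha)(\nabla_yJ)+N_{\mathscr U_{ad}}(\bar\alpha),\tag{11}$$
*and there is $\mathbf v^*$ such that*
$$\mathbf 0\in\nabla J+\nabla F^T\mathbf v^*+D^*Q(\bar\alpha,\bar{\mathbf y},\bar{\mathbf q})(\mathbf v^*)+N_{\mathscr U_{ad}}(\bar\alpha)\times\{\mathbf 0\}.\tag{12}$$

*Proof* Relation (10) says that
$$\eta=\big((\mathbf p^*,-\mathbf y^*)-\nabla F^T\mathbf v^*,\ -\mathbf v^*\big)$$
is normal to $\operatorname{Gr}Q$ at $(\bar\alpha,\bar{\mathbf y},\bar{\mathbf q})$.

(i) The $C^1$ mapping $\Phi(\alpha,\mathbf y)=(\alpha,\mathbf y,-F(\alpha,\mathbf y))$ sends $\operatorname{Gr}S$ into $\operatorname{Gr}Q$. If $\eta$ is a regular normal, a first-order expansion of $\Phi$ shows that $\nabla\Phi^T\eta=(\mathbf p^*,-\mathbf y^*)$ is a regular, hence limiting, normal to $\operatorname{Gr}S$.

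(ii) Apply (R1) to $f=\langle\mathbf y^*,\Sigma\rangle$ and $G(\alpha)=(\alpha,\mathbf 0)$. It provides $\mathbf v^*$ with
$$(\mathbf p^*,-\mathbf v^*,-\mathbf y^*)\in N_{\operatorname{Gr}\Sigma}(\bar\alpha,\mathbf 0,\bar{\mathbf y}).$$
By (9), the diffeomorphism $H(\alpha,\mathbf y,\mathbf q)=(\alpha,F(\alpha,\mathbf y)+\mathbf q,\mathbf y)$ maps $\operatorname{Gr}Q$ onto $\operatorname{Gr}\Sigma$ over the interior of $D$. Since $\nabla H^T(\mathbf p^*,-\mathbf v^*,-\mathbf y^*)=\eta$, rule (R3) gives (10).

(iii) As $S$ is continuous, $\bar\alpha$ is a local minimizer of $J(\alpha,S(\alpha))$ on $\mathscr U_{ad}$. Rules (R2) and (R1), the latter with $f=J$ and $G(\alpha)=(\alpha,S(\alpha))$, give (11). Thus $\mathbf p^*=-\nabla_\alpha J-\xi$ lies in $D^*S(\bar\alpha)(\nabla_yJ)$ for some $\xi\in N_{\mathscr U_{ad}}(\bar\alpha)$. Applying (ii) to this vector gives (12). □

## 5 Conclusion

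When $\bar\omega C_L<m$, the algebraic contact problem of [6] is the fixed point equation of one explicit contraction. Its unique solvability and its Lipschitz dependence on shape, load and gap all come from estimate (7). For $C^1$ data, the same stability gives the adjoint equation and the optimality conditions after a change of coordinates. In the continuous setting, under the stated convention on the boundary partition, the existence of an optimal shape requires Korn's inequality, traces and extensions on one domain at a time.

## References

1. Alart, P., Curnier, A.: A mixed formulation for frictional contact problems prone to Newton like solution methods. Comput. Methods Appl. Mech. Eng. **92**, 353–375 (1991)
2. Beremlijski, P., Haslinger, J., Kočvara, M., Outrata, J.V.: Shape optimization in contact problems with Coulomb friction. SIAM J. Optim. **13**, 561–587 (2002)
3. Beremlijski, P., Haslinger, J., Outrata, J.V., Pathó, R.: Shape optimization in contact problems with Coulomb friction and a solution-dependent friction coefficient. SIAM J. Control Optim. **52**, 3371–3400 (2014)
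4. Dafermos, S.: Sensitivity analysis in variational inequalities. Math. Oper. Res. **13**, 421–434 (1988)
5. Haslinger, J., Neittaanmäki, P.: Finite Element Approximation for Optimal Shape, Material and Topology Design, 2nd edn. Wiley (1996)
6. Haslinger, J., Outrata, J.V., Pathó, R.: Shape optimization in 2D contact problems with given friction and a solution-dependent coefficient of friction. Set-Valued Var. Anal. **20**, 31–59 (2012)
7. Haslinger, J., Vlach, O.: Signorini problem with a solution dependent coefficient of friction (model with given friction): approximation and numerical realization. Appl. Math. **50**, 153–171 (2005)
8. Henrion, R., Jourani, A., Outrata, J.: On the calmness of a class of multifunctions. SIAM J. Optim. **13**, 603–618 (2002)
9. Ionescu, I.R., Paumier, J.-C.: On the contact problem with slip displacement dependent friction in elastostatics. Int. J. Eng. Sci. **34**, 471–491 (1996)
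10. Laborde, P., Renard, Y.: Fixed point strategies for elastostatic frictional contact problems. Math. Methods Appl. Sci. **31**, 415–441 (2008)
11. Lions, J.-L., Stampacchia, G.: Variational inequalities. Commun. Pure Appl. Math. **20**, 493–519 (1967)
12. Moudafi, A., Noor, M.A.: Sensitivity analysis for variational inclusions by Wiener–Hopf equation techniques. J. Appl. Math. Stoch. Anal. **12**, 223–232 (1999)
13. Murat, F., Simon, J.: Sur le contrôle par un domaine géométrique. Report, Laboratoire d'Analyse Numérique, Université Paris VI (1976)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Sofonea, M., Matei, A.: Mathematical Models in Contact Mechanics. Cambridge University Press, Cambridge (2012)
16. Ye, J.J., Ye, X.Y.: Necessary optimality conditions for optimization problems with variational inequality constraints. Math. Oper. Res. **22**, 977–997 (1997)
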